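# THE SEQUENTIAL REGRESSION ESTIMATE WITHOUT A BOUNDED CONDITIONAL THIRD MOMENT: LIMIT LAWS AND WORST-CASE EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, where $X$ has a density $f$ on $R^p$ and

$$Y=m(X)+\sigma(X)\varepsilon,\qquad E(\varepsilon\mid X)=0,\quad E(\varepsilon^2\mid X)=1. \tag{1.1}$$

The functions $f,m,\sigma$ are held fixed, and $\mathcal P$ denotes the family of all laws of $(X,Y)$ satisfying (1.1). Only the shape of the conditional law of $\varepsilon$ is free, and it may vary with $X$. Let $\mathcal P_r$ be the subfamily on which $E|Y|^r<\infty$, and let $\mathcal X=\{f>0\}$. The following conditions are always in force.

(1.2) The functions $f$ and $h=mf$ and their partial derivatives of the first two orders are bounded and continuous; $m$ is bounded; $\sigma$ is positive, bounded and continuous.

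(1.3) The kernel $k$ is a bounded probability density with $\int uk(u)\,du=0$ and $\int\|u\|^2k(u)\,du<\infty$.

(1.4) The bandwidths are $a_n=an^{-\gamma}$, with $a>0$ and $1/(p+4)\le\gamma<1/p$.

Some statements also require

(1.5) $k(u)\ge\eta$ for $\|u\|\le\eta$, for some $\eta>0$.

Put $\theta=\gamma p$ and $N=na_n^p$. The uniform density on the unit ball will be called the window kernel. With the convention $0/0=0$, the Nadaraya–Watson estimate and the sequential estimate of Ahmad and Lin (1976) are

$$m_n(x)=\frac{\sum_{j\le n}Y_j\,k((x-X_j)/a_n)}{\sum_{j\le n}k((x-X_j)/a_n)},\qquad 
\hat m(x)=\frac{\sum_{j\le n}Y_j\,a_j^{-p}k((x-X_j)/a_j)}{\sum_{j\le n}a_j^{-p}k((x-X_j)/a_j)}.$$

For $p=1$, Schuster (1972) proved that $m_n$ is asymptotically normal when $E|Y|^3<\infty$. Ahmad and Lin treated $\hat m$ for general $p$ under a condition on $E(|Y|^3\mid X)$. In their closing remarks they observed that Schuster's condition would call for $na_n^{3p}\to\infty$, which conflicts with $na_n^{p+4}\to0$ when $p>1$. They also asserted that the two estimates have the same limiting distribution. Later work, such as Roussas and Tran (1992) and Amiri (2012), gives normal limits for dependent data. At equal bandwidths the variances in fact differ, by the factor $1/(1+\theta)$. When each estimate has its own best bandwidth, recursion loses efficiency in mean square; see Hall and Patil (1994) for densities.

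The question taken up here is what the two estimates do when the conditional third moment is not controlled. It turns out that the conflict noticed by Ahmad and Lin is real, that the estimates then have different families of limit laws, and that their worst-case ranking at high confidence levels is reversed.

Section 2 shows that, under (1.5), the sets of points at which normality can fail for a law in $\mathcal P_r$, $r\ge2$, are exactly the null sets of Hausdorff measure of dimension

$$d=p-\tfrac12(r-2)(\gamma^{-1}-p). \tag{1.6}$$

There are no such points when $d\le0$. For $r=3$ and $\gamma=1/(p+4)$ this gives $d=p-2$.

Section 3 determines all possible subsequential limits at a point. For the standardized $m_n$ they are all the centered infinitely divisible laws of variance at most one. For $\hat m$ with the window kernel they are only those of the form $\int_0^1t^\theta\,dL(t)$, where $L$ is a Lévy process.

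Section 4 finds the exact leading constant in the worst-case tail over $\mathcal P$ and compares the two estimates at the optimal rate. At any point where the second-order bias does not vanish, and at any confidence level of 99.5% or more, $\hat m$ with the window kernel has a smaller worst-case error than $m_n$. This holds in every dimension and against every kernel in (1.3) whose covariance matrix is a multiple of the identity.

The following classical facts will be needed; see Billingsley (1995, Section 28). Write $\psi_\lambda(y)=(e^{i\lambda y}-1-i\lambda y)/y^2$ and $\psi_\lambda(0)=-\lambda^2/2$. This function is continuous, vanishes at infinity, and is bounded in modulus by $\lambda^2/2$.

LEMMA A. *(a) The infinitely divisible laws with mean zero and finite variance correspond one to one with the finite measures $K$ on $R$. The law $G_K$ has characteristic function $\exp\int\psi_\lambda\,dK$, variance $K(R)$, and Lévy measure $y^{-2}K(dy)$ on $y\ne0$.*

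*(b) If $K_n\to K$ vaguely with bounded total masses, then $G_{K_n}\to G_K$ weakly.*

*(c) If $n$ independent centered variables have characteristic functions $\phi_j$ and variances at most $C/n$, then $|\prod\phi_j(\lambda)-\exp\sum(\phi_j(\lambda)-1)|\le C^2\lambda^4/n$.*

Weak convergence will be metrized by $\Delta(F,G)=\int|\phi_F(\lambda)-\phi_G(\lambda)|e^{-|\lambda|}d\lambda$. Note that $\Delta(G_K,G_{K'})\le2|K-K'|(R)$. The letter $C$ denotes constants that may change from line to line.

## 2. Points of asymptotic normality.

The two estimates can be handled together. Fix $x\in\mathcal X$ and put $U_j=(x-X_j)/a_n$. Either estimate has the form

$$\tilde m(x)=\sum_j w(j/n,U_j)Y_j\Big/\sum_j w(j/n,U_j),$$

where, for $0<t\le1$,

$$w(t,u)=k(u)\ \text{ for } m_n,\qquad w(t,u)=t^\theta k(t^\gamma u)\ \text{ for }\hat m .$$

The squared norm $\|w\|^2=\iint w^2\,dt\,du$ equals $\int k^2$ and $(1+\theta)^{-1}\int k^2$, respectively. Let $H=\nabla^2h(x)-m(x)\nabla^2f(x)$, and put

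$$B=\frac1{2f(x)}\int u'Hu\,k(u)\,du,\qquad s^2=\frac{\sigma^2(x)\|w\|^2}{f(x)} .$$

If $\gamma>1/(p+4)$, let $b=0$. If $\gamma=1/(p+4)$, let $b=a^{(p+4)/2}B$ for $m_n$ and $b=a^{(p+4)/2}B/(1-2\gamma)$ for $\hat m$. The standardized error is

$$T_n=T_n(x)=\{N^{1/2}(\tilde m(x)-m(x))-b\}/s .$$

Let $\Pi$ be the probability measure $w^2\,dt\,du/\|w\|^2$. Given a measurable family $\Lambda=\{\Lambda_u\}$ of probability measures on $R$, draw $(\tau,U)$ from $\Pi$ and then $J$ from $\Lambda_U$. Let $K[\Lambda]$ be the law of $w(\tau,U)J$, and write $G[\Lambda]=G_{K[\Lambda]}$. Finally, put $\zeta=\sigma(X)\varepsilon$, $c_n=\sigma(x)\|w\|(Nf(x))^{1/2}$, and

$$\Lambda^n_u(A)=E\{\varepsilon^2\,1(\zeta/c_n\in A)\mid X=x-a_nu\}. \tag{2.1}$$

LEMMA 1. *Let $\tau_1,\tau_2,\dots$ be independent uniform variables on $(0,1)$, independent of the sample, and let $S_n=\sum_{j\le n}w(\tau_j,U_j)\zeta_j/c_n$. Then the $\Delta$-distances between the law of $T_n$, the law of $S_n$, and $G[\Lambda^n]$ tend to zero uniformly on $\mathcal P$.*

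PROOF. Put $w_n(t,u)=w(\lceil nt\rceil/n,u)$. The map $t\mapsto w(t,\cdot)$ is bounded and continuous from $(0,1]$ into $L^2(R^p)$, so $\|w_n-w\|\to0$. With $\xi_{nj}=w(j/n,U_j)\zeta_j/c_n$ we have

$$N^{1/2}(\tilde m(x)-m(x))=\Big\{sf(x)\sum_j\xi_{nj}+R_n\Big\}\Big/\tilde f$$

whenever $\tilde f>0$, where

$$\tilde f=N^{-1}\sum_jw(j/n,U_j),\qquad R_n=N^{-1/2}\sum_jw(j/n,U_j)\{m(X_j)-m(x)\}.$$

The joint law of $\tilde f$ and $R_n$ does not depend on $P$. We have $E\tilde f\to f(x)$, $\operatorname{Var}\tilde f=O(1/N)$, and

$$\operatorname{Var}R_n\le C\iint w_n^2\{m(x-a_nu)-m(x)\}^2\,dt\,du\to0 .$$

For $\hat m$, Taylor's formula applied to $h-m(x)f$ gives

$$ER_n=N^{1/2}n^{-1}\sum_ja_j^2\{f(x)B+o(1)\},$$

where the $o(1)$ refers to $j\to\infty$. If $\gamma=1/(p+4)$ this tends to $bf(x)$. If $\gamma$ is larger it tends to zero, because $a_j^2=o(j^{-2/(p+4)})$ and $N^{1/2}=O(n^{2/(p+4)})$. For $m_n$ the same holds with $a_n$ in place of $a_j$. The $\xi_{nj}$ are centered with variances at most $C/n$. Hence $T_n-\sum\xi_{nj}\to0$ in probability, uniformly on $\mathcal P$.

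Define $S_n'$ like $S_n$, with $w_n$ in place of $w$. The exponent $\sum(\phi_j-1)$ is the same for $S_n'$ as for $\sum\xi_{nj}$, and $E(S_n-S'_n)^2\le C\|w_n-w\|^2$. The exponent for $S_n$ is

$$\int\frac{(f\sigma^2)(x-a_nu)}{(f\sigma^2)(x)}\int\psi_\lambda(w(t,u)y)\,\Lambda^n_u(dy)\,\Pi(dt,du).$$

The ratio in this integral is bounded, does not depend on $P$, and tends to one. By Lemma A(c), the characteristic functions of the three laws therefore differ by $o(1)$ for each $\lambda$, uniformly on $\mathcal P$. Dominated convergence completes the proof. $\square$

For $|D|\ge1$, let $F_D$ be the law with mass $1/(1+D^2)$ at $D$ and the remaining mass at $-1/D$. It has mean zero and variance one, and its $r$-th absolute moment is at most $|D|^{r-2}+1$ for $r\ge2$. A mixture of such laws has a density if $D$ has one.

Let $\mathcal E(P)$ be the set of $x\in\mathcal X$ at which $T_n(x)$ does not converge in law to the standard normal. Let $\mathcal H^d$ denote Hausdorff measure.

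THEOREM 1. *Let $r\ge2$ and let $d$ be given by (1.6). The following hold for either estimate.*

*(i) If $d\le0$, that is, if $r\ge2/(1-\theta)$, then $\mathcal E(P)$ is empty for every $P\in\mathcal P_r$.*

*(ii) If $d>0$, then $\mathcal H^d(\mathcal E(P))=0$ for every $P\in\mathcal P_r$.*

*(iii) If $d>0$ and (1.5) holds, then every set $A\subset\mathcal X$ with $\mathcal H^d(A)=0$ is contained in $\mathcal E(P)$ for some $P\in\mathcal P_r$ having a joint density.*

PROOF. The function $w$ is bounded. By Lemma 1, normality at $x$ therefore follows if, for all $M,\epsilon>0$,

$$\int_{\|u\|\le M}\Lambda^n_u(|y|>\epsilon)\,du\to0. \tag{2.2}$$

Define the measure $\mu_L(V)=E(|\zeta|^r;\,|\zeta|>L,\,X\in V)$. Its total mass tends to zero as $L\to\infty$. Let $V(x,\rho)$ be the closed ball with center $x$ and radius $\rho$. For each $L$ and all large $n$, the integral in (2.2) is at most

$$Ca_n^{-p}c_n^{2-r}\mu_L(V(x,Ma_n)),$$

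with $C$ independent of $L$. Now $N$ is a constant multiple of $a_n^{p-1/\gamma}$, so $a_n^pc_n^{r-2}$ is a constant multiple of $a_n^d$. Thus (2.2) holds wherever

$$\Theta(x)=\inf_L\ \limsup_{\rho\to0}\rho^{-d}\mu_L(V(x,\rho))$$

vanishes. This proves (i).

For (ii) we use the standard density argument. Fix $\epsilon$, $L$ and $\rho_0$. By the covering theorem (Mattila (1995), Theorem 2.1), there are disjoint balls $V_i$, of radii $\rho_i<\rho_0$ and with $\mu_L(V_i)>\epsilon\rho_i^d$, whose fivefold enlargements cover $\{\Theta>\epsilon\}$. Since $\sum\rho_i^d\le\mu_L(R^p)/\epsilon$, letting $\rho_0\to0$ and then $L\to\infty$ gives $\mathcal H^d\{\Theta>\epsilon\}=0$.

For (iii), cover $A$ by disjoint half-open dyadic cubes $I$ whose sides satisfy $\sum\ell(I)^d\le1$. Inside each cube $I$, cover $A\cap I$ by disjoint dyadic subcubes $I'$ with $\sum\ell(I')^d\le\ell(I)^d/2$, and repeat this indefinitely. Over all generations, $\sum\ell(I)^d\le2$. Let $I^*$ be the part of $I$ outside its subcubes. The sets $I^*$ are disjoint, and $I^*$ has at least half the volume of $I$ because $d\le p$.

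Put $D_I=\ell(I)^{-(1/\gamma-p)/2}$. When $X\in I^*$, draw $D$ uniformly from $[D_I,2D_I]$ and then $\varepsilon$ from $F_D$. Elsewhere let $\varepsilon$ be standard normal. Then

$$E|\varepsilon|^r\le C+C\sum\ell(I)^pD_I^{r-2}=C+C\sum\ell(I)^d<\infty .$$

A point $x\in A$ lies in cubes $I$ with $\ell(I)\to0$. For each of them take the largest $n$ with $\eta a_n\ge p^{1/2}\ell(I)$. Then $a_n\asymp\ell(I)$ and $c_n\asymp D_I$. The set $\{u:x-a_nu\in I^*\}$ lies in $\|u\|\le\eta$ and has volume bounded below. For $u$ in this set and $t\ge1/2$, the value $w(t,u)$ lies between two positive constants, and $\Lambda_u^n$ gives mass at least $1/2$ to a fixed compact subset of $(0,\infty)$.

Hence every vague limit point of $K[\Lambda^n]$ along this subsequence charges $(0,\infty)$. By Lemmas 1 and A, $T_n(x)$ has a limit point that is not normal. $\square$

Take $r=3$. If $p=1$, part (i) applies for $\gamma\le1/3$, which is Schuster's range with its endpoint added. If $p\ge2$ and $na_n^{p+4}\to0$, then $d>p-2\ge0$. Schuster's moment condition is then insufficient, whatever method of proof is used.

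## 3. Limiting distributions at an exceptional point.

From now on $x\in\mathcal X$ is fixed. Let $\mathcal G$ be the weak closure of the set of all laws $G[\Lambda]$. It is compact, since its members have mean zero and variance at most one, and it is closed under reflection. We first show that the errors in one thin shell around $x$ can produce any member of $\mathcal G$.

LEMMA 2. *Let $G\in\mathcal G$, $\epsilon>0$ and $2\le r<2/(1-\theta)$. There is an $M$ with the following property. For all large $n$ one can prescribe conditional densities for $\varepsilon$ on the shell $V_n=\{v:a_n/M\le\|v-x\|\le Ma_n\}$ so that every $P\in\mathcal P$ following the prescription satisfies*

$$E(|\varepsilon|^r;\,X\in V_n)<\epsilon\qquad\text{and}\qquad\Delta(\text{law of }T_n,\,G)<\epsilon .$$

PROOF. Choose $\Lambda$ with $\Delta(G[\Lambda],G)<\epsilon/3$. We may truncate $J$ away from zero and infinity and multiply it by an independent uniform variable close to one. By dominated convergence, we may thus assume that all the $\Lambda_u$ have densities and are carried by one compact set not containing zero. Choose $M$ so that $\Pi(\|u\|\notin[1/M,M])<\epsilon/12$.

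For $X=x-a_nu\in V_n$, draw $J$ from $\Lambda_u$, put $D=c_nJ/\sigma(X)$, and draw $\varepsilon$ from $F_D$. Here $|D|\asymp N^{1/2}$ uniformly. Given $J$, the measure (2.1) puts mass $D^2/(1+D^2)$ at $J$. Hence $|\Lambda^n_u-\Lambda_u|(R)=O(1/N)$ on the shell. Whatever the errors are elsewhere,

$$\Delta(G[\Lambda^n],G[\Lambda])\le\epsilon/3+O(1/N),$$

and Lemma 1 gives the second assertion. The first holds because $E(|\varepsilon|^r;X\in V_n)=O(a_n^pN^{(r-2)/2})=O(a_n^d)$ and $d>0$. $\square$

THEOREM 2. *(i) For any sequence $P_n\in\mathcal P$, the laws of $T_n$ under $P_n$ are tight, and their limit points belong to $\mathcal G$.*

*(ii) There is a single law $P$, having a joint density and belonging to $\mathcal P_r$ for all $r<2/(1-\theta)$, under which every member of $\mathcal G$ is a limit point of the laws of $T_n$.*

*(iii) For $m_n$ with any kernel, $\mathcal G$ consists of all infinitely divisible laws with mean zero and variance at most one.*

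*(iv) For $\hat m$ with the window kernel, $\mathcal G$ consists of the laws of*

$$\int_0^1t^\theta\,dL(t), \tag{3.1}$$

*where $L$ ranges over the centered Lévy processes with $\operatorname{Var}L(1)\le1+2\theta$.*

PROOF. Part (i) follows from Lemma 1.

For (ii), let $G_1,G_2,\dots$ run through a countable dense subset of $\mathcal G$, visiting each member infinitely often. Let $2\le r_l\uparrow2/(1-\theta)$. Apply Lemma 2 successively to $(G_l,2^{-l},r_l)$, taking the sample sizes $n_l$ so large that they increase and the shells are disjoint. Let $\varepsilon$ be standard normal outside the shells. The law of $T_{n_l}$ is then within $2^{-l}$ of $G_l$. If $r\le r_l$, the $l$-th shell contributes at most its probability plus $2^{-l}$ to $E|\varepsilon|^r$. Each of the finitely many other shells carries bounded errors. This proves (ii).

For (iii), note that $k(U)>0$ almost surely under $\Pi$. Take $J=J_0/k(U)$, with $J_0$ independent of $(\tau,U)$. Then $K[\Lambda]$ is the law of $J_0$, which is arbitrary. The measures of mass at most one form a vaguely compact set in which the probability measures are dense, so Lemma A gives (iii).

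For (iv), we have $w(t,u)=k(0)t^\theta$ for $t\le t_u=\min(1,\|u\|^{-1/\gamma})$, and $w(t,u)=0$ otherwise. Under $\Pi$, the variable $\tau/t_U$ is therefore independent of $U$, with density $(1+2\theta)t^{2\theta}$ on $(0,1)$. It follows that

$$w(\tau,U)J=(\tau/t_U)^\theta J_0,\qquad J_0=k(0)t_U^\theta J,$$

and the two factors are independent. The law $K_0$ of $J_0$ is again arbitrary. Since $t^{2\theta}\psi_\lambda(t^\theta y)=\psi_{t^\theta\lambda}(y)$, the exponent of $G[\Lambda]$ is

$$(1+2\theta)\int\Big\{\int_0^1\psi_{t^\theta\lambda}(y)\,dt\Big\}K_0(dy).$$

This is the exponent of (3.1) when $L(1)$ has the law $G_{(1+2\theta)K_0}$. The expression in braces is continuous in $y$ and vanishes at infinity. Taking the closure therefore amounts to allowing $K_0(R)\le1$. $\square$

The integrals (3.1) are those defining the class $\mathcal U_{1/\theta}$ of Jurek (1988). Their Lévy measures are absolutely continuous. Thus a standardized Poisson law is always a possible limit for $m_n$, and never for $\hat m$ with the window kernel. The gluing in (ii) follows the idea behind Doeblin's (1940) universal laws.

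## 4. Tail probabilities and relative efficiency.

A large error does the most damage when its size is matched to its weight. The error law in (1.1) can depend on position, and so it can be matched to the weights of $m_n$. It cannot depend on the time of arrival, on which the weights of $\hat m$ also depend. To measure the difference, put

$$Q(u)=\sup_{c>0}c^2\,\big|\{t\in(0,1]:w(t,u)>c\}\big|,\qquad\kappa=\|w\|^{-2}\int Q(u)\,du ,$$

where $|\cdot|$ is Lebesgue measure. Since $Q(u)\le\int w^2dt$, we have $0<\kappa\le1$.

The next lemma is an inequality of the type of Fuk and Nagaev (1971). Its leading term carries no extra factor, and its remainder is of fourth order with small constants.

LEMMA 3. *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed, with mean zero and sum $S$. Suppose that $nE\xi_1^2\le v$ and that $nP(\pm\xi_1>y)\le A_\pm y^{-2}$ for all $y>0$. Then, with $A=A_++A_-$,*

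$$P(|S|\ge z)\le Az^{-2}+(3A+4v)v\,z^{-4},\qquad z>0 .$$

PROOF. By scaling we may take $z=1$. Put

$$g(\beta)=\beta^2\{1-(1-\beta)^2\}_+,\qquad\varphi=g(2-g).$$

Then $0\le\beta^2-g(\beta)\le\beta^2(1-\beta)^2$ and $0\le\varphi\le1$. Moreover $\varphi$ vanishes for $\beta\le0$ and increases on $[0,1]$.

On the event $|S|\ge1$, let $\beta_i=\xi_i/S$, $\Gamma=\sum g(\beta_i)$ and $\Gamma'=\sum\beta_i^2-\Gamma\ge0$. Then

$$\Big(1-\sum\beta_i^2\Big)^2=1-2\Gamma-2\Gamma'+(\Gamma+\Gamma')^2\ge1-2\Gamma-2\Gamma'+\sum g(\beta_i)^2 ,$$

and so

$$1\le\sum\varphi(\beta_i)+2\sum\beta_i^2(1-\beta_i)^2+\Big(1-\sum\beta_i^2\Big)^2 .$$

Because $S^4\ge1$, the last two terms are at most $2\sum\xi_i^2(S-\xi_i)^2$ and $(\sum_{i\ne j}\xi_i\xi_j)^2$. Each of these has expectation at most $2v^2$. Hence

$$P(|S|\ge1)\le nE\{\varphi(\xi_1/S);\,|S|\ge1\}+4v^2. \tag{4.1}$$

Condition on $S-\xi_1=q$, and put $\Phi_q(y)=\varphi(y/(q+y))\,1(q+y\ge1)$. We claim that

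$$nE\Phi_q(\xi_1)\le A_+(1+2q+3q^2). \tag{4.2}$$

If $q\le0$, the left side is at most $A_+(1-q)^{-2}$. The claim then follows from

$$(1-q)^{-2}-(1+2q+3q^2)=q^3(4-3q)(1-q)^{-2}\le0 .$$

If $q>0$, the function $\Phi_q$ vanishes for $y\le0$ and is nondecreasing. The tail assumption and the substitution $t=q/(q+y)$ give

$$nE\Phi_q(\xi_1)\le A_+\int_0^\infty\Phi_q(y)\,2y^{-3}dy=\frac{2A_+}{q^2}\int_0^{\min(q,1)}\frac{t\,\varphi(1-t)}{(1-t)^3}\,dt .$$

For $0\le t\le1$ we have $g(1-t)=(1-t)^3(1+t)\ge1-2t$. Thus $\varphi(1-t)\le(1-t)^3(1+t)(1+2t)$, and the right side is at most $A_+(1+q)^2$. This proves (4.2).

Now $S-\xi_1$ has mean zero and variance at most $v$. So the event $S\ge1$ contributes at most $A_+(1+3v)$ to the first term on the right of (4.1). In the same way, $S\le-1$ contributes at most $A_-(1+3v)$. $\square$

LEMMA 4. *Every $G\in\mathcal G$ satisfies $G(|y|\ge z)\le\kappa z^{-2}+(4+3\kappa)z^{-4}$ for all $z>0$. Moreover,*

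$$\lim_{z\to\infty}z^2\sup_{G\in\mathcal G}G(y>z)=\kappa .$$

PROOF. Let $\xi$ be a summand of $S_n$. Integrating first over $\tau$ and using the definition of $Q$, we get $nP(\pm\xi>y)\le A_\pm y^{-2}$, where

$$A_\pm=\frac N{c_n^2}\int f(x-a_nu)\,E(\zeta_\pm^2\mid X=x-a_nu)\,Q(u)\,du$$

and $\zeta_\pm$ are the positive and negative parts of $\zeta$. By dominated convergence, $A_++A_-\to\kappa$ and $nE\xi^2\to1$. By Theorem 2(ii) and Lemma 1, each $G\in\mathcal G$ is a limit point of the laws of $S_n$. Lemma 3 therefore bounds $G(|y|>z')$ for every $z'<z$. Letting $z'\uparrow z$ gives the first assertion.

For the lower bound, fix $0<\epsilon<1$ and put $z_1=(1+\epsilon)z$. Choose measurably a positive rational $c(u)$ with

$$c(u)^2\,|\{t:w(t,u)>c(u)\}|\ge(1-\epsilon)Q(u),$$

and let $\Lambda_u$ be the point mass at $z_1/c(u)$. The Lévy measure of $G[\Lambda]$ gives to $(z_1,\infty)$ the mass

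$$\nu=z_1^{-2}\|w\|^{-2}\int c(u)^2\,|\{t:w(t,u)>c(u)\}|\,du\ \ge\ (1-\epsilon)\kappa z_1^{-2}.$$

Write a variable with this law as $Z_1+Z_2$, where $Z_1$ is the sum of the jumps exceeding $z_1$ and $Z_2$ is independent of $Z_1$. Then $0\le EZ_1\le1/z_1$, so $EZ_2^2\le1+z_1^{-2}$. For large $z$ it follows that

$$P(Z_1+Z_2>z)\ge(1-e^{-\nu})\{1-(1+z_1^{-2})(\epsilon z)^{-2}\}.$$

Multiply by $z^2$, let $z\to\infty$, and then let $\epsilon\to0$. $\square$

THEOREM 3. *Let $\pi(z)=\limsup_n\sup_{P\in\mathcal P}P(|T_n|>z)$. Then*

$$\pi(z)\le\kappa z^{-2}+(4+3\kappa)z^{-4}\quad(z>0),\qquad\lim_{z\to\infty}z^2\pi(z)=\kappa .$$

*For $m_n$, $\kappa=1$ for every kernel. For $\hat m$, $\kappa<1$ whenever (1.5) holds, and for the window kernel*

$$\kappa=\Big(\frac{2\theta}{1+2\theta}\Big)^{2\theta}. \tag{4.3}$$

PROOF. By Theorem 2, $\pi(z)$ lies between $\sup_{\mathcal G}G(|y|>z)$ and $\sup_{\mathcal G}G(|y|\ge z)$. The first assertions thus follow from Lemma 4. For $m_n$ we have $Q=k^2$.

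For $\hat m$, the supremum defining $Q(u)$ is unchanged if $w>c$ is replaced by $w\ge c$. It is then attained, by upper semicontinuity. Hence $Q(u)=\int w^2dt$ only if $w(\cdot,u)$ takes essentially one nonzero value. Under (1.5) this is impossible for $\|u\|\le\eta$, since there $\eta t^\theta\le w(t,u)\le t^\theta\sup k$. So $\kappa<1$.

For the window kernel,

$$Q(u)=k(0)^2\max_{t\le t_u}t^{2\theta}(t_u-t)=k(0)^2\,t_u^{1+2\theta}\frac{(2\theta)^{2\theta}}{(1+2\theta)^{1+2\theta}},$$

while $\int w^2dt=k(0)^2t_u^{1+2\theta}/(1+2\theta)$. The ratio is (4.3) for every $u$. $\square$

In particular, under (1.5) the family $\mathcal G$ for $\hat m$ is strictly smaller than the family for $m_n$.

It remains to see whether this gain survives the larger bias of $\hat m$. Let $\gamma=1/(p+4)$ and $0<\delta<1$. Define the worst-case error $W(\delta)$ of an estimate as the infimum of the numbers $c$ for which

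$$\limsup_n\ \sup_{P\in\mathcal P}P\{n^{2/(p+4)}|\tilde m(x)-m(x)|>c\}\le\delta .$$

Let $\hat W(\delta)$ be its infimum over $a$ for $\hat m$ with the window kernel. Let $W_0(\delta)$ be its infimum for $m_n$ over $a$ and over all kernels in (1.3) whose covariance matrix is a multiple $\mu(k)$ of the identity. Then

$$\operatorname{Rel}(\delta)=\{\hat W(\delta)/W_0(\delta)\}^{(p+4)/2}$$

is the ratio of the sample sizes at which the two estimates give intervals of equal length.

THEOREM 4. *Let $\gamma=1/(p+4)$, suppose that $\operatorname{tr}H\ne0$, and put*

$$\kappa_p=\Big(\frac{2p}{3p+4}\Big)^{2p/(p+4)},\qquad\omega_p=\frac12\Big(\frac{p+4}{p+2}\Big)^{(p+2)/2}.$$

*Then, for every $p$,*

$$\lim_{\delta\to0}\operatorname{Rel}(\delta)=\kappa_p\omega_p^2<0.86 .$$

*Moreover, $\operatorname{Rel}(\delta)<1$ for all $\delta\le0.005$, and for all $\delta\le0.01$ when $p\le12$.*

PROOF. We have $n^{2/(p+4)}(\tilde m(x)-m(x))=a^{-p/2}(b+sT_n)$. Hence

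$$W(\delta)\le a^{-p/2}(|b|+sz)\qquad\text{if }\pi(z)\le\delta .$$

By Theorem 2(ii) and reflection, the opposite inequality holds if $G(y>z)>\delta$ for some $G\in\mathcal G$.

Minimize $a^{-p/2}(|b|+sz)$ over $a$, and raise the minimum to the power $(p+4)/2$. Up to a common positive factor, the result is $I(k)z^2$ for $m_n$, and

$$(1-2\gamma)^{-p/2}(1+\theta)^{-1}I(k)z^2=\omega_pI(k)z^2$$

for $\hat m$. Here $I(k)=\mu(k)^{p/2}\int k^2$.

The functional $I$ is invariant under scaling and is minimized by the kernel $k_E\propto(1-\|u\|^2)_+$ of Epanechnikov (1969). Indeed, if $\mu(k)=\mu(k_E)$, then

$$\int k^2-\int k_E^2\ge2\int(k-k_E)k_E\ge2k_E(0)\int(k-k_E)(1-\|u\|^2)=0 .$$

Let $v_p$ be the volume of the unit ball. The pair $(\mu(k),\int k^2)$ equals $(1/(p+2),\,1/v_p)$ for the window kernel and $(1/(p+4),\,2(p+2)/((p+4)v_p))$ for $k_E$. Thus the window kernel has $I(k)=\omega_pI(k_E)$.

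For $m_n$ with any kernel, $\mathcal G$ contains all standardized Poisson laws. Take their means slightly above $\lambda=-\log(1-\delta)$. This gives the lower bound for $W(\delta)$ with every $z$ less than

$$z_\delta=(1-\lambda)\lambda^{-1/2}.$$

As $\delta\to0$ we have $z_\delta^2\sim1/\delta$, and Theorem 3 supplies a matching upper bound. For $\hat m$, (4.3) equals $\kappa_p$. By Lemma 4 and Theorem 3, both bounds hold with $z^2\sim\kappa_p/\delta$. Therefore $\operatorname{Rel}(\delta)\to\kappa_p\omega_p^2$.

For fixed $\delta$, the same bounds give $\operatorname{Rel}(\delta)<1$ as soon as the bound of Theorem 3 for $\hat m$ is less than $\delta$ at $z=z_\delta/\omega_p$. With $\chi=(\delta z_\delta^2)^{-1}$, this condition reads

$$\kappa_p\,\chi\omega_p^2+(4+3\kappa_p)(\chi\omega_p^2)^2\delta<1. \tag{4.4}$$

For $\delta\le0.01$ the quantity $\chi$ increases with $\delta$. It is below $1.026$ at $\delta=0.01$ and below $1.013$ at $\delta=0.005$. Since $(1+1/y)^y$ is increasing, $\kappa_p$ decreases with $p$ and $\omega_p$ increases to $e/2$. We obtain the following upper bounds.

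| Range | $\kappa_p$ | $\omega_p^2$ | Left side of (4.4) |
|---|---|---|---|
| $p\le4$, $\delta\le0.01$ | 0.606 | 1.405 | 0.995 |
| $4\le p\le12$, $\delta\le0.01$ | 0.500 | 1.622 | 0.985 |
| $p\ge12$, $\delta\le0.005$ | 0.465 | 1.848 | 0.966 |

Thus (4.4) holds in the stated ranges, and $\kappa_p\omega_p^2<0.86$ in each row. $\square$

The limit $\kappa_p\omega_p^2$ is about $0.70$ for $p=1$ and $0.69$ for $p=2$, and it tends to $e^2/9\approx0.82$ as $p\to\infty$.

REMARKS. 1. At finitely many distinct points of $\mathcal X$, the variables $T_n(x)$ remain asymptotically independent, uniformly on $\mathcal P$. To see this, restrict the weights in $\sum\xi_{nj}$ to $\|u\|\le M$. The mean square of the change is at most $C\iint_{\|u\|>M}w_n^2$, which is small for large $M$ and $n$. After this restriction, and for large $n$, each observation contributes at no more than one of the points. The exponents in Lemma A(c) then add. So every joint limit is a product of laws described by Theorem 2.

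2. In the laws constructed for Theorems 1 and 2, the conditional error at each point is bounded or normal. All conditional moments are therefore finite everywhere. The third moment hypothesis in Lemma 5 of Ahmad and Lin (1976) must consequently be read as a local bound, and not as mere finiteness.

3. The constant (4.3) is the one in the generalized Gauss inequality of Olshen and Savage (1970), and it tends to Gauss's $4/9$ as $\theta\to1$. Catoni (2012) showed that Chebyshev's inequality is nearly attained by a sample mean. Huber (2018) and Ramdas and Manole (2023) improve that inequality by adding randomization. In $\hat m$ the order of arrival already plays this part.

4. Theorem 4 concerns the worst case over $\mathcal P$, with the bandwidths tuned to $f$, $m$ and $\sigma$. Under normal errors, $m_n$ remains the more efficient estimate. The theorem makes no claim at the 95% level. Nor does it compare $\hat m$ with nonlinear procedures, such as the median-of-means estimates of Ben-Hamou and Guyader (2023), which have exponential deviation bounds under a variance condition.

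### References

[1] I. A. AHMAD and P.-E. LIN (1976), *Nonparametric Sequential Estimation of a Multiple Regression Function*, Bull. Math. Statist., Vol. 17, pp. 63–75.

[2] A. AMIRI (2012), *Asymptotic Normality of Recursive Estimators under Strong Mixing Conditions*, arXiv:1211.5767.

[3] A. BEN-HAMOU and A. GUYADER (2023), *On Deviation Probabilities in Non-parametric Regression with Heavy-Tailed Noise*, arXiv:2301.10498.

[4] P. BILLINGSLEY (1995), *Probability and Measure*, 3rd ed., John Wiley and Sons, N. Y.

[5] O. CATONI (2012), *Challenging the Empirical Mean and Empirical Variance: a Deviation Study*, Ann. Inst. H. Poincaré Probab. Statist., Vol. 48, pp. 1148–1185.

[6] W. DOEBLIN (1940), *Sur l'ensemble de puissances d'une loi de probabilité*, Studia Math., Vol. 9, pp. 71–96.

[7] V. A. EPANECHNIKOV (1969), *Non-parametric Estimation of a Multivariate Probability Density*, Theory Prob. Appl., Vol. 14, pp. 153–158.

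[8] D. KH. FUK and S. V. NAGAEV (1971), *Probability Inequalities for Sums of Independent Random Variables*, Theory Prob. Appl., Vol. 16, pp. 643–660.

[9] P. HALL and P. PATIL (1994), *On the Efficiency of On-line Density Estimators*, IEEE Trans. Inform. Theory, Vol. 40, pp. 1504–1512.

[10] M. HUBER (2018), *Halving the Bounds for the Markov, Chebyshev, and Chernoff Inequalities Using Smoothing*, arXiv:1803.06361.

[11] Z. J. JUREK (1988), *Random Integral Representations for Classes of Limit Distributions Similar to Lévy Class $L_0$*, Probab. Theory Related Fields, Vol. 78, pp. 473–490.

[12] P. MATTILA (1995), *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

[13] R. A. OLSHEN and L. J. SAVAGE (1970), *A Generalized Unimodality*, J. Appl. Prob., Vol. 7, pp. 21–34.

[14] A. RAMDAS and T. MANOLE (2023), *Randomized and Exchangeable Improvements of Markov's, Chebyshev's and Chernoff's Inequalities*, arXiv:2304.02611.

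[15] G. G. ROUSSAS and L. T. TRAN (1992), *Asymptotic Normality of the Recursive Kernel Regression Estimate under Dependence Conditions*, Ann. Statist., Vol. 20, pp. 98–120.

[16] E. F. SCHUSTER (1972), *Joint Asymptotic Distribution of the Estimated Regression Function at a Finite Number of Distinct Points*, Ann. Math. Statist., Vol. 43, pp. 84–88.
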